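\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\csgn}{\operatorname{csgn}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tz}{\widetilde{\mathbf{z}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{Nulling Strong Low-Rank Interference from Hybrid One-Bit Correlations Without a Power Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recently proposed one-bit and hybrid beamformers lose signal-to-interference-plus-noise ratio (SINR) in proportion to $\beta M/L$, for $M$ interferers, $L$ snapshots, and element power $\beta$ relative to the noise. We show that the factor $\beta$ can be removed by using the same correlations without symmetrizing them. Consider $K$ elements of comparable power, Gaussian interference with comparable eigenvalues, and $L\gtrsim K\log^2L$. An explicit diagonal load then gives mean loss $O(M/L+K/(L\sqrt\beta)+1/\beta)$. For large arrays with small inter-element correlations and sufficiently strong interference, the loss is at most $(1+o(1))M/L$, which matches a lower bound for full-precision data. A more general bound covers arbitrary power profiles. For fixed dimensions and powers tending to infinity, we find the best SINR distribution attainable from these correlations, and show that our estimator attains it. From signs alone, a small loss requires at least order $M\sqrt\beta$ snapshots when $M\ge2$, even for a look direction nearly orthogonal to the interference. All lower bounds are local minimax bounds that allow small perturbations of the array responses. We assume white Gaussian noise, signal-free training, and a look vector with at most half its energy in the interference subspace.
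\end{abstract}

\begin{IEEEkeywords}
Adaptive beamforming, diagonal loading, instrumental variables, minimax bounds, one-bit quantization
\end{IEEEkeywords}

\section{Introduction}
In an array with a processor behind every element, each sample is available locally at full precision. The expense lies in sharing and multiplying samples, and signs are cheap on both counts. Kogan and Appadwedula \cite{KA} studied beamformers trained on sign--sign correlations and on a symmetrized ``hybrid'' correlation between signs and full-precision samples. Their approximations, supported by simulation, put the SINR below its unquantized value by the respective factors
\begin{equation}\label{KAlaws}
1+\Big(\frac\pi2-1\Big)\beta\frac ML\qquad\text{and}\qquad 1+\frac{\pi-2}{8}\,\beta\frac ML .
\end{equation}
Both schemes therefore need training in proportion to the interference power. The choice of diagonal load was left open.

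Three lines of earlier work bear on this problem. (a) At full precision, sample matrix inversion has mean loss $(K-1)/(L+1)$ \cite{RMB}. Loading or rank reduction lowers this to about $M/L$ in strong low-rank interference \cite{Cher,KT}. Cheng, Chen, and Song \cite{CCS} give local minimax bounds for a fixed scene as $L\to\infty$. (b) One-sided products of limited and unlimited signals drive hard-limited control loops \cite{BR,FM} and the signed regressor algorithm \cite{Eweda}. Li \cite{Li} analyzes such products for a single correlation coefficient. Dirksen, Maly, and Rauhut \cite{DMR} bound the operator-norm error of sign-based covariance estimates. (c) Projecting data onto auxiliary sequences is the idea of two-stage least squares \cite{Basmann} and of instrumental-variable array processing \cite{SVO}. Randomized range finding \cite{HMT} likewise rests on the fact that multiplying on the right does not enlarge a column space.

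We show that a power penalty is unavoidable for sign data and avoidable for hybrid data. Our estimator has the two-stage least squares form, with the signs as instruments. These instruments depend on the noise, so the usual theory does not apply. However, once the interference waveforms are given, the signs explain only a fraction $O(\beta^{-1/2})$ of the noise energy. This makes the signs poor data and good instruments. It leads to a finite-sample guarantee, an explicit load, and an exact counterpart of the Reed--Mallett--Brennan law for hybrid data in strong interference.

Section \ref{sec:model} gives the model. Section \ref{sec:onebit} states the lower bounds for sign data and full-precision data. Section \ref{sec:hybrid} contains the estimator and the main theorems. Section \ref{sec:results} evaluates the formulas on the example of \cite{KA}, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

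\section{Population Model}\label{sec:model}
The training data and population covariance are
\begin{equation}
Z=AS+N\in\mathbb C^{K\times L},\qquad R=I+AA^H .
\end{equation}
The columns of $A\in\mathbb C^{K\times M}$ are the array responses scaled by the interference amplitudes ($A=V\Sigma$ in \cite{KA}). They need not be orthogonal or phase-only. The entries of $N$ are i.i.d.\ $\mathcal{CN}(0,1)$. The columns $\bs_l$ of $S$ are i.i.d.\ and independent of $N$. The one-bit data are
\begin{equation}
\tZ=\csgn(Z)\equiv\frac{\operatorname{sgn}(\operatorname{Re}Z)+j\operatorname{sgn}(\operatorname{Im}Z)}{\sqrt2},\qquad \widetilde R=\E[\tz_l\tz_l^H].
\end{equation}
Let $D=\operatorname{diag}(R_{11},\dots,R_{KK})$ and $\Gamma=D^{-1/2}RD^{-1/2}$, and put
\begin{equation}
\beta=\min_iR_{ii},\quad \beta_+=\max_iR_{ii},\quad \lambda=\lambda_{\min}(A^HA),\quad \gamma=\max_{i\ne i'}|\Gamma_{ii'}| .
\end{equation}
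For a look vector $\bv_0$ and data-dependent weights $\bw\neq0$, the normalized SINR and mean loss are
\begin{equation}
\rho=\frac{|\bw^H\bv_0|^2}{(\bw^HR\bw)(\bv_0^HR^{-1}\bv_0)}\in[0,1],\qquad \mathcal L=1-\E\rho .
\end{equation}
We make two assumptions.
\begin{enumerate}
\item $A$ has rank $M<K$, and the fraction $\eta^2$ of the energy of $\bv_0$ in its range is at most $1/2$. We can then rescale $\bv_0$ to
\begin{equation}\label{vdec}
\bv=\bu+A\bc,\qquad \|\bu\|=1,\quad A^H\bu=0,
\end{equation}
with $\|\bc\|\le\lambda^{-1/2}$.
\item The waveforms are Gaussian, $\bs_l\sim\mathcal{CN}(0,I)$. Theorem \ref{thm:main} needs only that $\E\bs_l\bs_l^H=I$ and that, for some constant $b_0$,
\begin{equation}\label{wave}
\E e^{|\bx^H\bs_l|^2/b_0}\le2,\qquad \PP(|X|\le t)\le b_0t/\sqrt\beta
\end{equation}
for all unit $\bx$, all $t\ge1$, and every real or imaginary part $X$ of an entry of $A\bs_l$. Gaussian waveforms satisfy this with $b_0=2$.
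\end{enumerate}
Matrix norms are operator norms, and $\|\bx\|_R^2=\bx^HR\bx$. The standard normal density and distribution function are $\phi$ and $\Phi$. The constant $C$ may change from line to line.

\section{One-Bit Quantization}\label{sec:onebit}
A rule that guesses the scene correctly has no loss, so a lower bound must test one rule on several scenes. We use
\begin{equation}\label{pert}
A_\theta=A+\bu\,\theta^H,\qquad\theta\in\mathbb C^M .
\end{equation}
This is a small relative change of $A$ when $\|\theta\|^2\ll\lambda$. It need not preserve plane-wave structure. Our lower bounds thus concern rules that cannot rely on an exactly calibrated array manifold, knowledge of which can reduce the loss \cite{CCS}.

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $\beta>1$, and $A^H\bv_0=0$. For every beamforming rule, even one that knows $A$, there is a $\theta$ with $\|\theta\|^2\le\lambda^{3/4}$ such that, in the scene $A_\theta$,
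\begin{equation}\label{lower}
\boxed{\mathcal L\ge(1-3\lambda^{-1/4})\,\frac{M}{\iota L+M+2}}
\end{equation}
where $\iota=1$ if the rule observes $Z$, and $\iota=(\beta-1)^{-1/2}$ if it observes only $\tZ$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The first case identifies $M/L$ as the full-precision benchmark. The second shows that, for large $\lambda$, a loss below $1/4$ from signs requires $L\ge M\sqrt{\beta-1}$. No Van Vleck correction, load, or likelihood method avoids this, however large the array.

\section{Hybrid Cross Covariance}\label{sec:hybrid}
The estimator of \cite{KA} is the Hermitian part of $Z\tZ^H/L$. Before symmetrization,
\begin{equation}
Z\tZ^H=A(S\tZ^H)+N\tZ^H .
\end{equation}
Quantization error in the large first term changes how the columns of $A$ are mixed, but keeps the result inside their span. Adding the conjugate transpose destroys this property. We keep the product one-sided and define
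\begin{equation}\label{est}
\boxed{\widehat R_{\rm os}=\frac1L\Big[(Z\tZ^H)(\tZ\tZ^H+\epsilon LI)^{-1}(Z\tZ^H)^H+Z_0Z_0^H\Big],\qquad
\widehat\bw\propto(\widehat R_{\rm os}+\mu I)^{-1}\bv_0 .}
\end{equation}
Here $0<\epsilon\le1$ and $\mu>0$. The matrix $Z_0=AS_0+N_0$ is an optional block of $L_0\le K$ further independent snapshots, delivered unquantized. It has no more entries than $Z\tZ^H$ and protects against extreme power differences. The choice $L_0=0$ is allowed throughout.

With $L_0=0$, \eqref{est} uses only the two correlation matrices accumulated in \cite{KA} and $O(K^3)$ further operations. It is always positive semidefinite and does not require knowledge of $M$.

\subsection{Population Covariance Results}
Define
\begin{equation}
B=\E[\bs_l\tz_l^H](\widetilde R+\epsilon I)^{-1},\qquad T=B(\widetilde R+\epsilon I)B^H,\qquad \Lambda=L_0I+LT .
\end{equation}
The matrix $T$ measures how much of the waveforms is linearly predictable from the signs. A Schur complement shows that $0\preceq T\preceq I$. The matrix $\Lambda$ will play the role of the sample support.

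\begin{lemma}\label{lem:T}
For Gaussian waveforms, $T^{-1}\preceq I+q(A^HA)^{-1}$, where
\begin{equation}
q=1+\beta_+\Big[\Big(\frac\pi2-1\Big)\min\{\|\Gamma\|,\,1+\gamma\|\Gamma\|\}+\frac\pi2\epsilon\Big].
\end{equation}
\end{lemma}

Appendix \ref{app:T} proves this without linearizing the arcsine law. For example, equal element powers and $A^HA=\lambda I$ give $T^{-1}\preceq\frac\pi2[1+(1+\epsilon\beta)/\lambda]I$. This includes a single interferer, a case excluded in \cite{KA}.

\subsection{Sample Covariance Results}
\begin{theorem}\label{thm:main}
There are $c_0,C>0$, depending only on $b_0$, with the following property. Let $L\ge3$, $L_*=\lambda_{\min}(\Lambda)$, and $h=K+L/\sqrt\beta$. If
\begin{equation}
\delta\equiv\Big(\frac{M\log^2L}{L_*}+\frac{K\log L}{\epsilon L}\Big)^{1/2}\le c_0,
\end{equation}
then the beamformer \eqref{est} satisfies
\begin{equation}\label{main}
\boxed{\sqrt{\mathcal L}\le(1+C\delta)\sqrt{\tr\Lambda^{-1}}+C\sqrt r}
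\end{equation}
where
\begin{equation}\label{rem}
r=\frac{h}{\epsilon L_*\sqrt\beta}+\Big(1+\frac h{L_*}\Big)\frac{h^2}{\mu^2L^2}+\frac1\lambda\Big(1+\frac{\mu^2L^2}{L_*^2}\Big).
\end{equation}
\end{theorem}

The first term of $r$ comes from the dependence of the signs on the noise. The second and third are the costs of too small and too large a load. For a given $L_*$, stronger interference reduces $r$ and widens the range of acceptable loads.

\begin{corollary}\label{cor}
Let the waveforms be Gaussian, $\beta\ge2$, $\beta_+\le\kappa\beta$, and $\|A\|^2\le\kappa\lambda$. Take $L_0=0$, $\epsilon=1$, and any load within a factor $\kappa$ of
\begin{equation}\label{load}
\mu=\big(1+K\sqrt\beta/L\big)^{1/2}.
\end{equation}
There is a $C$, depending only on $\kappa$, such that for $L\ge\max\{3,CK\log^2L\}$,
\begin{equation}
\sqrt{\mathcal L}\le\Big[1+C\Big(\frac MK+\gamma+\sqrt{\frac KL}\log L\Big)\Big]\sqrt{\frac ML}+C\sqrt{\frac K{L\sqrt\beta}+\frac1\beta}\;.
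\end{equation}
\end{corollary}

Appendices \ref{app:pert} and \ref{app:main} prove both statements. The load \eqref{load} is in units of the noise floor, and needs only rough values of that floor and of the element power. Suppose that $\kappa$ stays bounded, that $M/K$, $\gamma$, and $K\log^2L/L$ tend to zero, and that $\beta/\max\{L/M,K^2/M^2\}\to\infty$. Then both factors in \eqref{KAlaws} diverge, while
\begin{equation}\label{lossless}
\boxed{\mathcal L\le(1+o(1))\,\frac ML .}
\end{equation}

This is sharp. Let $M\ge2$ and let $\bv_0$ be phase-only and orthogonal to $A$. The perturbations in Theorem \ref{thm:lower} change each singular value by a factor $1+o(1)$ and each row by $o(\sqrt\beta)$, and they leave $\eta^2=o(1)$. Hence \eqref{lossless} holds uniformly over them. By \eqref{lower}, no rule with access to all of $Z$ has a better worst-case constant over these scenes.

\subsection{Exact Law in Strong Interference}
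Call a rule \emph{hybrid} if it uses the data only through $(Z_0,\tZ,Z\tZ^H)$. We now find the best such rule, with no condition on the sample size or the power spread.

Fix $K,M,L,L_0$. Take scenes $A_k$ with $\lambda_k\to\infty$, $\beta_k\to\infty$, and $D_k^{-1/2}A_k\to\bar A$. The last condition always holds along a subsequence, and $\bar A$ may be rank deficient. Let $P$ be the orthogonal projector onto the range of $\csgn(\bar AS)^H$. With an independent $\bg\sim\mathcal{CN}(0,I_M)$, put
\begin{equation}\label{law}
\boxed{\rho_\infty=\frac1{1+\bg^HG_\infty^{-1}\bg},\qquad G_\infty=S_0S_0^H+SPS^H}
\end{equation}
and set $\rho_\infty=0$ if $G_\infty$ is singular. Write $\PP_{k,\theta}$ for probability under the perturbation \eqref{pert} of $A_k$.

\begin{theorem}\label{thm:law}
Let $0<x<1$.

(a) If $\epsilon_k\to0$, $\mu_k\to\infty$, and $\mu_k^2/\lambda_k\to0$, then for every $t<\infty$ the beamformer \eqref{est} satisfies
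\[
\liminf_{k\to\infty}\inf_{\|\theta\|\le t}\PP_{k,\theta}(\rho>x)\ge\PP(\rho_\infty>x).
\]

(b) Every sequence of hybrid rules, even rules that know $A_k$, satisfies
\[
\lim_{t\to\infty}\limsup_{k\to\infty}\inf_{\|\theta\|\le t}\PP_{k,\theta}(\rho>x)\le\PP(\rho_\infty>x).
\]
\end{theorem}

The proof is in Appendix \ref{app:law}. Thus \eqref{est} is locally minimax in this limit, at every SINR threshold simultaneously. If $G_\infty$ is replaced by a complex Wishart matrix with $n\ge M$ degrees of freedom, \eqref{law} becomes the full-precision law $\mathrm{Beta}(n-M+1,M)$ of \cite{Cher,KT}, whose mean loss is $M/(n+1)$. The whole cost of quantization lies in the projector $P$.

The theorem also shows that some dependence on the power spread is necessary. Suppose $\bar A$ has a kernel of dimension $M'$, with orthonormal basis $U$. This happens when $M'$ interferers grow more slowly than the rest. Then $U^HS$ is independent of $P$. Given $P$, the matrix $U^HG_\infty U$ is therefore Wishart with at most $K+L_0$ degrees of freedom. Since $G_\infty^{-1}\succeq U(U^HG_\infty U)^{-1}U^H$ whenever $G_\infty\succ0$,
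\begin{equation}
1-\E\rho_\infty\ge\frac{M'}{K+L_0+1}\qquad\text{for every }L .
\end{equation}
Conversely, with $L_0=K$, the bound $G_\infty\succeq S_0S_0^H$ gives $1-\E\rho_\infty\le M/(K+1)$ for every power profile.

\section{Results}\label{sec:results}
The trial in \cite{KA} has $K=512$, $M=100$, $L=12800$, and $\beta\approx2034$, with powers $\sigma_m^2$ uniform in decibels from 0 to 20 dB. For these values, \eqref{KAlaws} gives penalties of 10.0 dB and 5.1 dB. The load \eqref{load} is 1.7 times the noise floor.

Under the orthogonality and linearized arcsine approximations of \cite{KA}, Lemma \ref{lem:T} becomes an equality with $q=1+(\pi-1)\beta$ at $\epsilon=1$. The mean of $\sigma_m^{-2}$ is $0.215$, so the leading term of \eqref{main} with $L_0=0$ is
\begin{equation}
\tr\Lambda^{-1}\approx\frac1L\sum_{m=1}^M\Big(1+\frac q{K\sigma_m^2}\Big)\approx0.022 .
\end{equation}
This is about 0.1 dB, against 0.03 dB for the benchmark $M/L$. These figures only illustrate the leading terms. We have run no simulation, and Theorem \ref{thm:main} does not certify them at these dimensions.

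\section{Conclusion}\label{sec:conclusion}
Signs alone need more training as the interference grows. Signs correlated against locally held samples do not, provided the correlation is kept one-sided. The resulting beamformer is locally minimax among hybrid rules in the strong-interference limit. In the regime of \eqref{lossless} it also matches full precision to first order. We have not determined the exact sample support for sign-only data, for which Theorem \ref{thm:lower} is only a lower bound. Nor have we treated spatially colored noise or training data that contain the signal.

\appendices
\section{Lower Bound Derivation}\label{app:lower}
\subsection{Reduction to Estimating $\theta$}
This step allows any $\bc$ in \eqref{vdec}. Given weights $\bw$, put $\widehat\theta=-A^H\bw/(\bu^H\bw)$, or $\widehat\theta=0$ if $\bu^H\bw=0$. Let
\[
p=(1+\|\theta-\widehat\theta\|^2)^{-1},\qquad R_\theta=I+A_\theta A_\theta^H .
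\]
If $\bu^H\bw\ne0$, then $A_\theta^H\bw=(\bu^H\bw)(\theta-\widehat\theta)$. In either case $|\bu^H\bw|^2\le p\|\bw\|_{R_\theta}^2$. Since $\bv=(1-\theta^H\bc)\bu+A_\theta\bc$,
\begin{equation}\label{red1}
\frac{|\bw^H\bv|}{\|\bw\|_{R_\theta}}\le\sqrt p+(1+\|\theta\|)\|\bc\| .
\end{equation}
The vector $\bw_\theta=\bu-A(A^HA)^{-1}\theta$ satisfies $A_\theta^H\bw_\theta=0$, $\bw_\theta^H\bv=1-\theta^H\bc$, and $\|\bw_\theta\|^2\le1+\|\theta\|^2/\lambda$. The optimal SINR is at least that of $\bw_\theta$, so
\begin{equation}\label{red2}
\bv^HR_\theta^{-1}\bv\ge\frac{|1-\theta^H\bc|^2}{1+\|\theta\|^2/\lambda}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}
Here $\bc=0$, so \eqref{red1} and \eqref{red2} give $\rho\le p+\|\theta\|^2/\lambda$. We adapt the proof of the van Trees inequality \cite{GL} to the bounded quantity $p$. Draw $\theta\sim\mathcal{CN}(0,\varsigma^2I)$, reveal $S$ to the rule, and identify $\mathbb C^M$ with $\mathbb R^{2M}$. Let $\Psi$ be the $\theta$-gradient of the logarithm of the joint density of $\theta$, $S$, and the observations. We claim that
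\begin{equation}\label{fisher}
\E\|\Psi\|^2\le4MJ,\qquad J=\iota L+\varsigma^{-2}.
\end{equation}

The prior and the $2KL$ real observations make orthogonal contributions to $\Psi$. The prior contributes $4M/\varsigma^2$ to $\E\|\Psi\|^2$. Each real or imaginary part of $\sqrt2Z_{il}$ is $\mathcal N(x,1)$ given $(\theta,S)$, with $\|\nabla_\theta x\|^2=2|u_i|^2\|\bs_l\|^2$. Its Fisher information about $x$ is $1$. Summing proves \eqref{fisher} at full precision.

The sign of this variable has information $\mathcal I(x)=\phi(x)^2/[\Phi(x)\Phi(-x)]$. A standard normal conditioned to exceed $x$ has mean $m=\phi(x)/\Phi(-x)$ and variance $1-m(m-x)\ge0$. Hence
\begin{equation}\label{mills}
\frac{\phi(x)}{\Phi(-x)}\le\frac{x+\sqrt{x^2+4}}2\le1+|x| .
\end{equation}
With $\zeta\sim\mathcal N(0,1)$, this gives
\[
\int\mathcal I(x)\,dx=2\,\E\frac{\phi(\zeta)}{\Phi(-\zeta)}\le\E\sqrt{\zeta^2+4}\le\sqrt5<\frac1{\phi(0)} .
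\]
Let $\alpha$ be the norm of row $i$ of $A_\theta$. Given $\theta$, we can write $x=\alpha\zeta$, and $\|\bs_l\|^2$ is $\zeta^2/2$ plus an independent variable of mean $M-\frac12$. Both $\phi(t)$ and $t^2\phi(t)$ are at most $\phi(0)$. Therefore $\E[\|\bs_l\|^2\mathcal I(x)\mid\theta]\le M/\alpha$. The reciprocal norm is superharmonic on $\mathbb R^{2M}$ for $M\ge2$, and the row is perturbed isotropically. So $\E\alpha^{-1}\le(R_{ii}-1)^{-1/2}\le(\beta-1)^{-1/2}$, which proves \eqref{fisher} for signs.

Now let $f=p\,(\theta-\widehat\theta)$. With the observations fixed, $\operatorname{div}_\theta f=2Mp-2p(1-p)$ and $\|f\|^2=p(1-p)$. The field $f$ and its derivatives are bounded, and the density decays like a Gaussian in $\theta$. Integration by parts gives $\E\operatorname{div}f=-\E\langle f,\Psi\rangle$. Put $y=1-\E p$, so that $\E p(1-p)\le y(1-y)$ by concavity. The Cauchy--Schwarz inequality yields
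\[
(1-y)^2(M-y)^2\le y(1-y)MJ .
\]
Since $(1-y)(M-y)^2\ge M^2-(M^2+2M)y$, we obtain $y\ge M/(J+M+2)$.

Set $n=\iota L+M+2$ and $\varsigma^2=\sqrt\lambda/n$. The loss averaged over the prior is at least
\[
\frac M{n+\varsigma^{-2}}-\frac{M\varsigma^2}\lambda\ge(1-2\lambda^{-1/2})\frac Mn .
\]
By Markov's inequality, the event $\|\theta\|^2>\lambda^{3/4}$ contributes at most $\lambda^{-1/4}M/n$ to this average. This proves \eqref{lower} for $\lambda\ge1$. For $\lambda<1$ the bound is negative. \hfill$\blacksquare$

\section{Bounding the Quantization Noise}\label{app:T}
We prove Lemma \ref{lem:T}. The Bussgang identity \cite{Bussgang} and the arcsine law \cite{VV} give
\[
\E[\bs_l\tz_l^H]=\sqrt{2/\pi}\,A^HD^{-1/2},\qquad \widetilde R=\tfrac2\pi(\Gamma+\Gamma_q).
\]
Here $\Gamma_q$ is obtained by applying $\arcsin t-t=\sum_{k\ge1}a_kt^{2k+1}$ to the real and imaginary parts of the entries of $\Gamma$. The $a_k$ are positive and sum to $\pi/2-1$.

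Let $X=\left(\begin{smallmatrix}\operatorname{Re}\Gamma&-\operatorname{Im}\Gamma\\ \operatorname{Im}\Gamma&\operatorname{Re}\Gamma\end{smallmatrix}\right)$, a real correlation matrix of norm $\|\Gamma\|$. The corresponding real form of $\Gamma_q$ is $\sum_ka_kX^{\circ(2k+1)}$, where $\circ$ denotes entrywise powers. By the Schur product theorem, entrywise multiplication by a correlation matrix does not increase the norm of a symmetric matrix. Thus $\|\Gamma_q\|\le(\pi/2-1)\|X^{\circ3}\|$ and $\|X^{\circ3}\|\le\|\Gamma\|$. Bounding the norm by absolute row sums also gives
\[
\|X^{\circ3}\|\le1+\gamma\max_i(X^2)_{ii}\le1+\gamma\|\Gamma\| .
\]
Consequently
\[
T=A^H\big[R+D^{1/2}(\Gamma_q+\tfrac\pi2\epsilon I)D^{1/2}\big]^{-1}A\succeq A^H(AA^H+qI)^{-1}A=\big[I+q(A^HA)^{-1}\big]^{-1}.
\]
\hfill$\blacksquare$

\section{Perturbation of the Loaded Weights}\label{app:pert}
Let $\Pi=\tZ^H(\tZ\tZ^H+\epsilon LI)^{-1}\tZ$. It has rank at most $K$, and $0\preceq\Pi\preceq I$. Put
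\[
H=[S_0,\ S\Pi^{1/2}],\qquad E=[N_0,\ N\Pi^{1/2}],\qquad G=HH^H=S_0S_0^H+S\Pi S^H .
\]
With $Y=AH+E$ and $\nu=\mu L$, the weights \eqref{est} are proportional to $\bw=\nu(YY^H+\nu I)^{-1}\bv$. The following lemma is deterministic. It needs only $\eta^2\le3/4$, which gives $\|\bv\|\le2$ and $\|\bc\|\le2/\sqrt\lambda$.

\begin{lemma}\label{lem:det}
Suppose $G\succeq gI$ with $g>0$. Define $\xi=G^{-1}HE^H\bu$ and
\[
a=\frac{\|E\|^2}\nu,\quad b=\frac\nu{g\sqrt\lambda},\quad d=\frac{\|E\|}{\sqrt g},\quad \omega=(1+d)a+b+\lambda^{-1/2}.
\]
If $\omega\le1/4$, then $\|\bw-\bu\|+\|A^H\bw+\xi\|\le16\omega$. In all cases, $\sqrt{1-\rho}\le\|\xi\|+18\omega$.
\end{lemma}

\begin{IEEEproof}
The last claim is trivial for $\omega>1/4$. We may therefore assume $a,b\le1$ and $\lambda\ge16$. Let $\Delta=EH^HG^{-1}$, $\widehat A=A+\Delta$, and $E_\perp=E-\Delta H$. Then $\|\Delta\|\le d$, $\xi=\Delta^H\bu$, $\|E_\perp\|\le\|E\|$, and $E_\perp H^H=0$. Hence
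\[
YY^H=\widehat AG\widehat A^H+E_\perp E_\perp^H .
\]
Since $d^2=ab\sqrt\lambda\le\lambda/4$, the smallest singular value of $\widehat A$ is at least $\sqrt\lambda/2$.

Let $W=\nu(\widehat AG\widehat A^H+\nu I)^{-1}$, so that $0\preceq W\preceq I$. Then $\bw=W(\bv-\mathbf e)$, where $\mathbf e=E_\perp E_\perp^H\bw/\nu$. Because $\|\bw\|\le\|\bv\|\le2$, we have $\|\mathbf e\|\le2a$. Applying the pseudoinverse of $\widehat A$ to $\widehat AG\widehat A^HW=\nu(I-W)$ gives $\|\widehat A^HW\|\le2b$. Thus $\|\widehat A^H\bw\|\le8b$.

The contraction $I-W$ vanishes on the kernel of $\widehat A^H$, and $\widehat A^H\bu=\xi$. So $\|(I-W)\bu\|\le2d/\sqrt\lambda$. The identity
\[
\bw-\bu=-(I-W)\bu+W\widehat A\bc-W\Delta\bc-W\mathbf e
\]
now gives $\|\bw-\bu\|\le2a+4(b+d)/\sqrt\lambda$. Also $A^H\bw+\xi=\widehat A^H\bw-\Delta^H(\bw-\bu)$. The sum of the two norms is therefore at most
\[
8b+2(1+d)a+\frac{4(1+d)^2}{\sqrt\lambda}\le16\omega,
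\]
where we used $(1+d)^2\le2+2d^2$ and $d^2/\sqrt\lambda\le b$.

Finally, $\sqrt{1-\rho}$ is the sine of the angle between $\bw$ and $\bw_*=R^{-1}\bv$ in the $R$ inner product. We have $\|\bw_*\|_R\ge1$ and $\|\bw_*-\bu\|_R\le\|\bc\|$. Hence
\[
\sqrt{1-\rho}\le\|\bw-\bw_*\|_R\le\|\bw-\bu\|+\|A^H\bw\|+\|\bc\|\le\|\xi\|+18\omega .
\]
\end{IEEEproof}

\section{Finite Sample Derivations}\label{app:main}
\subsection{Noise Given the Signs}
Let $\mathcal F$ be generated by $(S_0,S,\tZ)$, so that $\Pi$ and $G$ are $\mathcal F$-measurable. Write $\bar N=\E[N\mid\mathcal F]$ and $N^\circ=N-\bar N$. Given $\mathcal F$, the real and imaginary parts of the entries of $\sqrt2N$ are independent standard normals, each restricted to a half-line. Such a variable is a 1-Lipschitz image of a standard normal \cite{Caff}. It therefore has variance at most $1$ and centered moment generating function at most $e^{t^2/2}$.

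\begin{lemma}\label{lem:noise}
We have $\E\|\Pi^{1/2}\bar N^H\bu\|^2\le Ch/(\epsilon\sqrt\beta)$ and $\E\|E\|^6\le Ch^3$.
\end{lemma}

\begin{IEEEproof}
The columns $\bar{\mathbf n}_l$ of $\bar N$ are i.i.d., since each is the same function of $(\bs_l,\tz_l)$. Let $\mathbf m_l\in\mathbb R^{2K}$ list the real and imaginary parts of $\sqrt2\bar{\mathbf n}_l$. Given $\bs_l$, its coordinates are independent and centered. A coordinate $m$ equals $\pm\phi(x)/\Phi(\pm x)$ with probability $\Phi(\pm x)$, where $x$ is the corresponding coordinate of $\sqrt2A\bs_l$. By \eqref{mills},
\[
\E[|m|\mid x]=2\phi(x),\qquad \psi(x)\equiv\E[m^2e^{m^2/4}\mid x]\le2\phi(x)(1+|x|)e^{(1+|x|)^2/4}\le Ce^{-x^2/8}.
\]
Summing the second condition of \eqref{wave} over unit intervals gives $\E e^{-x^2/8}\le C/\sqrt\beta$. So $\E|m|$, $\E m^2$, and $\E\psi(x)$ are all at most $C/\sqrt\beta$.

Given $\bs_l$, the pairs $(\widetilde z_{il},\bar n_{il})$ are independent over $i$, and $\bar n_{il}$ is centered. Hence $\E\tz_l\bar{\mathbf n}_l^H$ is diagonal with norm at most $C/\sqrt\beta$, and $\E|\bar{\mathbf n}_l^H\bu|^2\le C/\sqrt\beta$. Since $\|\tz_l\|^2=K$,
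\[
\E\|\tZ\bar N^H\bu\|^2\le C\Big(\frac{L^2}\beta+\frac{LK}{\sqrt\beta}\Big)=\frac{CLh}{\sqrt\beta}.
\]
The first claim follows from $\Pi\preceq\tZ^H\tZ/(\epsilon L)$.

For the second claim, use $\|E\|\le\|N_0\|+\|N^\circ\Pi^{1/2}\|+\|\bar N\|$. Given $\mathcal F$, the variable $\operatorname{Re}\bx^HN^\circ\by$ is sub-Gaussian with parameter at most $1$ for unit $\bx,\by$. Take a union bound over $1/4$-nets of the unit spheres of $\mathbb C^K$ and of the range of $\Pi$, each with at most $9^{2K}$ points. This gives $\PP(\|N^\circ\Pi^{1/2}\|^2>C(K+t))\le e^{-t}$. The same bound holds for $N_0$, because $L_0\le K$.

It remains to bound $\|\bar N\|$. The inequalities $e^z\le1+z+z^2e^{|z|}$ and $|tm|\le t^2+m^2/4$ give
\[
\E[e^{tm}\mid x]\le1+\psi(x)t^2e^{t^2}\le e^{Ct^2}.
\]
For $\alpha_i\ge0$ we have $\prod(1+\alpha_i)\le1+(\sum\alpha_i)\prod(1+\alpha_i)$. Multiplying over coordinates and averaging over $\bs_l$ therefore gives, for unit $\by\in\mathbb R^{2K}$,
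\[
\E e^{t\langle\by,\mathbf m_l\rangle}\le1+C\beta^{-1/2}t^2e^{Ct^2}.
\]
Average this over $t\sim\mathcal N(0,2c_1)$, with $c_1$ a small constant, to get $\E e^{c_1\langle\by,\mathbf m_l\rangle^2}\le1+C/\sqrt\beta$. Chernoff's bound for the sum over $l$ and a $1/4$-net for $\by$ give $\PP(\|\bar N\|^2>C(h+t))\le e^{-t}$. Integrating the three tail bounds proves the claim.
\end{IEEEproof}

\subsection{Effective Sample Support}
\begin{lemma}\label{lem:G}
If $L\ge3$ and $\delta\le1$, then $G\succeq(1-C\delta)\Lambda$ with probability at least $1-CL^{-2}$.
\end{lemma}

\begin{IEEEproof}
Put $\ell=\log L$ and $Q=K/(\epsilon L)$. The hypothesis gives $Q\ell\le1$ and $M<K\le L$, and we have $\delta\ge L^{-1/2}$. Completing the square shows that
\[
S\Pi S^H\succeq S\tZ^HB^H+B\tZ S^H-B(\tZ\tZ^H+\epsilon LI)B^H .
\]
The right side has mean $LT$. With $\bx_l=\Lambda^{-1/2}\bs_l$ and $\by_l=\Lambda^{-1/2}B\tz_l$, it follows that
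\[
\Lambda^{-1/2}G\Lambda^{-1/2}\succeq I+X_0+X_1+X_1^H-X_2 .
\]
Here $X_0$ is the centered sum of $\bx_l\bx_l^H$ over the $L_0$ unquantized snapshots. The matrices $X_1$ and $X_2$ are the centered sums of $\bx_l\by_l^H$ and $\by_l\by_l^H$ over the other $L$ snapshots. Both $B\widetilde RB^H$ and $\epsilon BB^H$ are at most $T\preceq\Lambda/L$. Therefore
\[
\E\by_l\by_l^H\preceq I/L,\qquad \|\by_l\|^2\le Q .
\]

We use the matrix Bernstein inequality \cite[Thm.~1.6]{Tropp} in the following form. Let $F_l$ be independent $M\times M$ matrices with $\|F_l\|\le F_{\max}$. Suppose that $\|\sum\E F_lF_l^H\|$ and $\|\sum\E F_l^HF_l\|$ are at most $\sigma^2$. Then
\[
\Big\|\sum(F_l-\E F_l)\Big\|\le C(\sigma\sqrt\ell+F_{\max}\ell)
\]
except with probability $2ML^{-3}$.

For $X_2$, take $F_{\max}=\sigma^2=Q$. For $X_0$ and $X_1$, first discard terms with $\|\bs_l\|^2>8b_0M\ell$. Jensen's inequality and \eqref{wave} give $\E e^{\|\bs_l\|^2/(b_0M)}\le2$. So each term is discarded with probability at most $2L^{-8}$. By Cauchy--Schwarz, the means of the two sums change by at most $CML^{-4}$ and $CL^{-3}\sqrt{MQ/L_*}$. Both are at most $C\delta$.

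For $X_0$ we can then take $F_{\max}=\sigma^2=CM\ell/L_*$, since $L_0\le L_*$. For $X_1$ we can take $F_{\max}=C\sqrt{M\ell Q/L_*}$ and $\sigma^2=CM\ell/L_*$. One of its two variance bounds follows from $\|\bx_l\|^2\le CM\ell/L_*$. For the other, fix a unit $\mathbf e$ and split according to whether $|\mathbf e^H\bx_l|^2\le8b_0\ell/L_*$:
\[
L\,\E\big[|\mathbf e^H\bx_l|^2\|\by_l\|^2\big]\le\frac{8b_0M\ell}{L_*}+\frac{CQL^{-3}}{L_*}.
\]
In all three cases, $\sigma\sqrt\ell+F_{\max}\ell\le C\delta$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\mathcal G\in\mathcal F$ be the event $\{G\succeq(1-C\delta)\Lambda\}$ of Lemma \ref{lem:G}, and choose $c_0$ so that $C\delta\le1/2$. On $\mathcal G$, apply Lemma \ref{lem:det} with $g=L_*/2$. Split $\xi=\xi_1+\xi_2$, where
\[
\xi_1=G^{-1}(S_0N_0^H+S\Pi N^{\circ H})\bu,\qquad \xi_2=G^{-1}S\Pi\bar N^H\bu .
\]
Given $\mathcal F$, the entries of $N_0^H\bu$ and $N^{\circ H}\bu$ are independent and centered, with second moments at most $1$. Since $\Pi^2\preceq\Pi$, on $\mathcal G$ we have
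\[
\E[\|\xi_1\|^2\mid\mathcal F]\le\tr\big[G^{-1}(S_0S_0^H+S\Pi^2S^H)G^{-1}\big]\le\tr G^{-1}\le(1+C\delta)\tr\Lambda^{-1}.
\]
Also $\|G^{-1}S\Pi^{1/2}\|^2\le\|G^{-1}\|\le2/L_*$ on $\mathcal G$. By Lemma \ref{lem:noise}, $\E[\|\xi_2\|^2;\mathcal G]$ is at most $C$ times the first term of \eqref{rem}, and $\E\omega^2$ is at most $C$ times the sum of the other two. Minkowski's inequality gives
\[
\sqrt{\mathcal L}\le(1+C\delta)\sqrt{\tr\Lambda^{-1}}+C\sqrt r+\sqrt{\PP(\mathcal G^c)} .
\]
The last term is at most $C/L\le C\delta\sqrt{\tr\Lambda^{-1}}$, because $\delta\ge L^{-1/2}$ and $\Lambda\preceq2LI$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
Constants now depend on $\kappa$. From $\kappa M\lambda\ge\tr AA^H\ge K\beta/2$ we get $\beta/\lambda\le CM/K$. Also $\|\Gamma\|\le(1+\kappa\lambda)/\beta$. Lemma \ref{lem:T} thus gives
\[
T^{-1}\preceq[1+C(M/K+\gamma)]\,I\preceq CI .
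\]
Hence $L_*\ge L/C$ and $\delta\le C\sqrt{K/L}\log L\le c_0$. The load \eqref{load} satisfies $\mu^2=h\sqrt\beta/L\ge1$. Since $h\le2L$ and $\lambda\ge\beta/C$, each term of \eqref{rem} is at most
\[
\frac{Ch}{L\sqrt\beta}=C\Big(\frac K{L\sqrt\beta}+\frac1\beta\Big).
\]
Changing the load by a factor $\kappa$ changes only $C$. Substituting into \eqref{main} finishes the proof. \hfill$\blacksquare$

\section{Strong-Interference Derivations}\label{app:law}
We prove Theorem \ref{thm:law}, using the same waveforms and noise for every $k$. The rows of $\bar A$ have unit norm. So almost surely no real or imaginary part of an entry of $\bar AS$ vanishes. For any bounded sequence $\theta_k$, we have $D_k^{-1/2}Z\to\bar AS$. Consequently, almost surely,
\begin{equation}\label{freeze}
\tZ=\csgn(\bar AS)\quad\text{for all large }k .
\end{equation}

\subsection{Achievability}
It suffices to treat an arbitrary bounded sequence $\theta_k$. The perturbation does not decrease $\lambda_k$, because $A_\theta^HA_\theta=A^HA+\theta\theta^H$. The null vector $\bw_\theta$ of Appendix \ref{app:lower} shows that the perturbed overlap is at most $1/2+o(1)$. So Lemma \ref{lem:det} applies to the perturbed scenes for large $k$. In the rest of this subsection, $A$, $R$, $\bu$, $\bv$, and $\bc$ refer to those scenes.

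By \eqref{freeze} and $\epsilon_k\to0$, we have $\Pi\to P$ and $G\to G_\infty$ almost surely. On the event $G_\infty\succ0$, the conditions on $\mu_k$ give $\omega\to0$, while $\xi$ stays bounded. Thus $\bw-\bu\to0$ and $A^H\bw+\xi\to0$. Since $\bc\to0$, it follows that
\[
\bw^H\bv\to1,\qquad \bv^HR^{-1}\bv\to1,\qquad \bw^HR\bw-(1+\|\xi\|^2)\to0 .
\]
Moreover, $\xi$ differs by $o(1)$ from $G_\infty^{-1}(S_0N_0^H+SPN^H)\bu$. Given $(S_0,S)$, this vector is $\mathcal{CN}(0,G_\infty^{-1})$ for every $k$. Hence $\rho$ converges in distribution to $\rho_\infty$ on the event $G_\infty\succ0$. Off that event $\rho_\infty=0$, so (a) follows.

\subsection{Converse}
Fix $x'\in(0,x)$ and $t$. By \eqref{red1} and \eqref{red2}, for large $k$ and all $\|\theta\|\le t$, the event $\rho>x$ implies $p\ge x'$. Draw $\theta\sim\mathcal{CN}(0,\varsigma^2I)$ independently of the waveforms and noise.

Let $\widehat\theta'$ be the estimate produced when the rule is fed $\csgn(\bar AS)$ in place of $\tZ$, both directly and in $Z\tZ^H$. By \eqref{freeze}, $\widehat\theta'=\widehat\theta$ with probability tending to one. The estimate $\widehat\theta'$ is a function of $\mathcal O=(S_0,S,Z_0,ZP)$.

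Given the waveforms, the components of $Z_0$ and $ZP$ orthogonal to $\bu$ are independent of $\theta$ and of the remaining components, which are
\[
\bu^HZ_0=\theta^HS_0+\bu^HN_0,\qquad \bu^HZP=\theta^HSP+\bu^HNP .
\]
This is a Gaussian linear model. The posterior of $\theta$ given $\mathcal O$ is Gaussian with covariance $(G_\infty+\varsigma^{-2}I)^{-1}$. Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean \cite{Anderson}. Therefore
\[
\PP(\|\theta\|\le t)\,\limsup_{k\to\infty}\inf_{\|\theta\|\le t}\PP_{k,\theta}(\rho>x)\le
\PP\Big(\frac1{1+\bg^H(G_\infty+\varsigma^{-2}I)^{-1}\bg}\ge x'\Big).
\]
Let $t\to\infty$ and then $\varsigma\to\infty$. The variable on the right decreases almost surely to $\rho_\infty$, including when $G_\infty$ is singular. Finally let $x'\uparrow x$. Since $\rho_\infty$ has no atom in $(0,1)$, this proves (b). \hfill$\blacksquare$

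\end{document}
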